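# A tangent-plane proof of the Bregman PAC-Bayesian regret bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chee and Loustau extended the PAC-Bayesian regret bound for exponential weights from the Kullback-Leibler divergence to Bregman divergences. We derive their theorem from one observation: an affine function that touches a graph from below lies below the tangent at the point of contact. The proof takes a few lines and uses no multipliers, no convex conjugate and no three-point identity. Distributions on the boundary of the simplex need no separate treatment. We also show that the companion theorem for optimal transport is false as stated, and we prove two corrected versions.

**Keywords:** PAC-Bayesian theory; Bregman divergence; Mirror descent; Optimal transport; Regret bounds

## 1. Introduction

### 1.1. PAC-Bayesian theory

Since the work of McAllester [1] and Catoni [2], randomized predictors have been assessed by balancing their fit to the data against their Kullback-Leibler divergence $\mathcal K$ from a prior. The best balance is given by the Gibbs variational formula

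$$\min_{\rho}\big\{\mathbb E_{\rho}f+\alpha\,\mathcal K(\rho,\mu)\big\}=-\alpha\log \mathbb E_{\mu}e^{-f/\alpha},\qquad \alpha>0. \tag{1}$$

In sequential prediction, the logarithms produced by successive rounds cancel. This mechanism underlies the results of Barron [3], Vovk [4], Juditsky, Rigollet and Tsybakov [5], and Audibert [6].

Reid, Frongillo, Williamson and Mehta [7] used convex conjugates to obtain the same cancellation for Bregman divergences. Mhammedi and Williamson [8] extended their analysis with directional derivatives. Chee and Loustau [9, Theorem 2.2] stated a PAC-Bayesian version for randomized forecasters, which is the main theorem of [9] and the basis of its other bounds. Their argument solves each update through the Karush-Kuhn-Tucker conditions, rearranges a sum of gradients, and identifies the last iterate with a batch minimizer.

The shortest earlier route to this theorem that we know is the analysis of mirror descent through the three-point identity of Chen and Teboulle [10] (see also [11, 12, 13]).

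### 1.2. Main contributions

We prove [9, Theorem 2.2] in full by following the tangent plane of the generating function from one round to the next. Remark 3 compares this argument with the three-point proof, and Remark 4 says what is already known. Sections 2.2 and 2.3 treat the optimal transport statement [9, Theorem 2.4] and are not needed for the main proof.

The setting is that of [9]. Let $\mathcal G$ be a finite set of decisions and $\mathcal P(\mathcal G)$ the set of distributions on it. Let $\ell(g,z)$ be a real-valued loss and $z_1,\dots,z_T$ a deterministic sequence. Fix $\lambda>0$, a divergence $\mathcal D$, a map $\Pi:\mathcal P(\mathcal G)\to\mathcal P(\mathcal G)$ and a real-valued correction $\delta_\lambda$.

**Assumption $\mathbb A(\Pi,\delta_\lambda)$.** For all $\mu\in\mathcal P(\mathcal G)$ and all $z$,

$$\lambda\,\mathbb E_{g'\sim\Pi(\mu)}\ell(g',z)\le \mathbb E_{g'\sim\Pi(\mu)}\min_{\rho\in\mathcal P(\mathcal G)}\Big\{\mathbb E_{g\sim\rho}\big[\lambda\ell(g,z)+\delta_\lambda(z,g,g')\big]+\mathcal D(\rho,\mu)\Big\}.$$

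**Algorithm 1.** Start from a prior $\hat\rho_1=\pi$. For $t=1,\dots,T$:

1. Draw $\hat g_t\sim\Pi(\hat\rho_t)$ and observe $z_t$.
2. Set $h_t(g)=\lambda\ell(g,z_t)+\delta_\lambda(z_t,g,\hat g_t)$.
3. Breaking ties by a fixed rule, choose

$$\hat\rho_{t+1}\in\arg\min_{\rho\in\mathcal P(\mathcal G)}\big\{\mathbb E_\rho h_t+\mathcal D(\rho,\hat\rho_t)\big\}. \tag{2}$$

We write $\mathbb E$ for the expectation over the draws, and put

$$\bar\ell_t(g)=\frac1\lambda\,\mathbb E\,h_t(g)=\ell(g,z_t)+\frac1\lambda\,\mathbb E\,\delta_\lambda(z_t,g,\hat g_t).$$

The algorithm boxes of [9] omit the factor $\lambda$ in $h_t$. We use the normalization of its assumption and of the proof of its Theorem 2.2.

## 2. PAC-Bayesian inequalities

### 2.1. Bregman divergences

For $\Phi:\mathcal P(\mathcal G)\to\mathbb R$, the tangent at $\mu$ and the Bregman divergence are

$$L_\mu(\rho)=\Phi(\mu)+\lim_{\tau\downarrow0}\frac{\Phi(\mu+\tau(\rho-\mu))-\Phi(\mu)}{\tau},\qquad \mathcal B(\rho,\mu)=\Phi(\rho)-L_\mu(\rho). \tag{3}$$

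We call a function *affine* if it has the form $\rho\mapsto\mathbb E_\rho a$ with $a:\mathcal G\to[-\infty,\infty)$, where $0\cdot\infty=0$. We regard $\mathcal B(\cdot,\mu)$ as defined when $L_\mu$ exists and is affine.

This covers both families of [9].

- For the functional divergences, $L_\mu(\rho)=\Phi(\mu)+\langle\nabla\Phi(\mu),\rho-\mu\rangle$.
- For the pointwise divergences, the same formula holds with $\Phi(\rho)=\sum_g s_g(\rho(g))$, where $s_g(x)=\nu(g)s(x/\nu(g))$ and $\nu$ is the reference measure. The value $-\infty$ occurs when $s'(0)=-\infty$ and $\rho$ charges a zero of $\mu$.

When $s(0)=+\infty$, as for the Itakura-Saito divergence, read $\mathcal P(\mathcal G)$ as the convex set of positive distributions.

**Lemma 2.1.** *If $M$ is affine, $M\le\Phi$ and $M(\mu)=\Phi(\mu)$, then $M\le L_\mu$ whenever $L_\mu$ exists.*

**Theorem 2.2** (Chee and Loustau [9]). *Let $\mathcal D=\mathcal B$ and suppose that $\mathbb A(\Pi,\delta_\lambda)$ holds. Take any prior $\pi$ and any sequence $z_1,\dots,z_T$ for which Algorithm 1 is well defined, meaning that each $\mathcal B(\cdot,\hat\rho_t)$ in (2) is defined and each minimum is attained. Then*

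$$\sum_{t=1}^T\mathbb E\,\ell(\hat g_t,z_t)\le\inf_{\rho\in\mathcal P(\mathcal G)}\Big\{\mathbb E_{g\sim\rho}\sum_{t=1}^T\bar\ell_t(g)+\frac{\mathcal B(\rho,\pi)}{\lambda}\Big\}.$$

*Idea of the proof.* Each round tilts the current tangent plane by $-h_t$ and then raises it until it touches the graph of $\Phi$. The point of contact is the next iterate, and the height gained is the value of the minimum in (2). Passing to the tangent at that point can only raise the plane further. After $T$ rounds the plane is still below the graph, which bounds the sum of the minima. The complete proof is in Sections 3.1 and 3.2.

**Remark 1.** The proof in [9] defines the iterates by (2). Its Algorithm 2 displays them through a coordinatewise inverse, which presupposes $\Phi(\rho)=\sum_gs_g(\rho(g))$ with each $s_g$ strictly convex:

$$\hat\rho_{t+1}(g)=\max\{0,(s_g')^{-1}(\theta_g)\},\qquad \theta_g=s_g'(\hat\rho_t(g))-h_t(g)+c,$$

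where $c$ normalizes. This is the same update. Indeed, the displayed value minimizes $s_g(x)-\theta_gx$ over $x\ge0$, and on $\mathcal P(\mathcal G)$ the sum of these functions is the objective in (2) plus a constant.

**Remark 2.** The proof in [9] relies on its identity (9), by which $\hat\rho_{T+1}$ minimizes $\mathbb E_\rho\sum_th_t+\mathcal B(\rho,\pi)$. That identity can fail at the boundary. Take two decisions, $\Phi(\rho)=\|\rho\|_2^2$, a uniform prior, $h_1=(4,0)$ and $h_2=(0,4)$. Then $\hat\rho_2=(0,1)$ and $\hat\rho_3=(1,0)$, whereas the batch minimizer is uniform. Our proof covers such cases.

**Remark 3.** The three-point proof [10, 11] has three steps. It first differentiates the objective in (2) to obtain

$$\langle h_t+\nabla\Phi(\hat\rho_{t+1})-\nabla\Phi(\hat\rho_t),\rho-\hat\rho_{t+1}\rangle\ge0 .$$

It then expands three divergences to check that

$$\langle\nabla\Phi(\hat\rho_{t+1})-\nabla\Phi(\hat\rho_t),\rho-\hat\rho_{t+1}\rangle=\mathcal B(\rho,\hat\rho_t)-\mathcal B(\rho,\hat\rho_{t+1})-\mathcal B(\hat\rho_{t+1},\hat\rho_t).$$

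Finally, it sums over $t$ and discards $\mathcal B(\rho,\hat\rho_{T+1})$ by convexity. Infinite gradients must be excluded or handled separately.

In our proof, Lemma 2.1 takes the place of the first step, and its conclusion is already in a form that can be summed. The identity and the use of convexity disappear. No two gradients are subtracted, so infinite slopes need no extra case.

**Remark 4.** What we offer is a shorter derivation, and the saving over the three-point proof is modest because that proof is already short. Our one-step inequality (6) is equivalent to the three-point inequality of [10], and Lemma 2.1 is the usual first-order condition in geometric form.

The closest ideas are the following. The conjugate $\Phi^*$, whose values telescope in [7], records the intercepts of supporting planes. The comparison of a tilted slope with the next slope is central to [13], which then proceeds through the three-point identity. Directional derivatives are used in [8, 12], and [12] also allows nonconvex regularizers.

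### 2.2. Optimal transport

Fix a cost $C:\mathcal G\times\mathcal G\to\mathbb R$ and $\alpha>0$. Let

$$\mathcal W_\alpha(\rho,\mu)=\min_\Lambda\{\mathbb E_\Lambda C+\alpha I(\Lambda)\},$$

where $\Lambda$ ranges over the couplings of $\rho$ and $\mu$, and $I$ is the mutual information. Following [9], set

$$\Pi_\alpha(\mu)(g)=\frac{\mathbb E_{g'\sim\mu}e^{-C(g,g')/\alpha}}{A(\mu)},\qquad q(z,g,g')=\frac{\lambda^2}{2\alpha}\big(\ell(g,z)-\ell(g',z)\big)^2,$$

where $A(\mu)$ normalizes. The *transport algorithm* [9, Algorithm 3] is Algorithm 1 with $\mathcal D=\mathcal W_\alpha$, $\Pi=\Pi_\alpha$ and, in round $t$, $\delta_\lambda=q+\alpha\log A(\hat\rho_t)$.

**Lemma 2.3.**

*(a) Assumption $\mathbb A(\mathrm{id},q)$ holds for $\mathcal D=\alpha\mathcal K$.*

*(b) For all $\rho$ and $\mu$, we have $\alpha\mathcal K(\rho,\Pi_\alpha(\mu))\le\mathcal W_\alpha(\rho,\mu)+\alpha\log A(\mu)$.*

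Part (a) is due to Audibert [6]. Part (b) uses the link between entropic transport and the Gibbs formula that also underlies [14].

To state the claim of [9], let $\mathcal B$ be generated by $\mathcal W_\alpha(\cdot,\pi^\star)$ for some distribution $\pi^\star$. Let $(\hat\nu_t)$ start from $\pi$ and follow (2) with $\mathcal D=\mathcal B$, using the functions $h_t$ of the transport algorithm. Put $\epsilon_t=\mathcal W_\alpha(\cdot,\hat\rho_t)-\mathcal B(\cdot,\hat\rho_t)$. Then [9, Theorem 2.4] asserts that the transport algorithm satisfies

$$\sum_{t=1}^T\mathbb E\,\ell(\hat g_t,z_t)\le\min_\rho\Big\{\mathbb E_\rho\sum_{t=1}^T\bar\ell_t+\frac{\mathcal W_\alpha(\rho,\pi)}\lambda\Big\}+\Delta_T, \tag{4}$$

where

$$\Delta_T=\frac1\lambda\sum_{t=1}^T\Big[\epsilon_t(\hat\rho_{t+1})+\mathcal B(\hat\nu_{t+1},\hat\rho_t)-\mathcal B(\hat\nu_{t+1},\hat\nu_t)\Big]. \tag{5}$$

**Proposition 2.4.** *There is an instance with two decisions and $\lambda=\alpha=1$ in which (4) fails for every $T\ge12$, every $\pi^\star$ and every realization of $\Delta_T$.*

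**Remark 5.** The argument in [9, Section 3.4] bounds $\min(f+\epsilon_t)$ from above by $\min f+\epsilon_t(\hat\rho_{t+1})$, where $f$ is the Bregman objective. Since $\hat\rho_{t+1}$ minimizes $f+\epsilon_t$, the inequality goes the other way. Our example has a Dirac prior, so it also contradicts [9, Corollary 2.5].

### 2.3. Generic regret bounds

One can repair (4) by changing either the residual or the algorithm.

**Corollary 2.5.**

*(i) Let $\Delta_T'$ be (5) with $\epsilon_t(\hat\nu_{t+1})$ in place of $\epsilon_t(\hat\rho_{t+1})$. Here $\mathcal B$ may be any finite-valued Bregman divergence for which $(\hat\nu_t)$ is well defined. For every $\rho$, the transport algorithm satisfies*

$$\sum_{t=1}^T\mathbb E\,\ell(\hat g_t,z_t)\le\mathbb E_\rho\sum_{t=1}^T\bar\ell_t+\frac{\mathcal W_\alpha(\rho,\pi)-\epsilon_1(\rho)}\lambda+\mathbb E\,\Delta'_T.$$

*(ii) Exponential weights started from $\Pi_\alpha(\pi)$, that is, Algorithm 1 with this prior, $\mathcal D=\alpha\mathcal K$, $\Pi=\mathrm{id}$ and $\delta_\lambda=q$, satisfy*

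$$\sum_{t=1}^T\mathbb E\,\ell(\hat g_t,z_t)\le\min_\rho\Big\{\mathbb E_\rho\sum_{t=1}^T\bar\ell_t+\frac{\mathcal W_\alpha(\rho,\pi)}\lambda\Big\}+\frac{\alpha\log A(\pi)}\lambda .$$

**Remark 6.** The residual in (ii) does not depend on $T$, and it is at most $\alpha\lambda^{-1}\log|\mathcal G|$ when $C\ge0$. Taking $\rho$ to be the point mass at $g$ gives the penalty $\lambda^{-1}\mathbb E_{g'\sim\pi}C(g,g')$ sought in [9, Corollaries 2.5 and 2.6]. For transport penalties in the i.i.d. setting, see [15].

## 3. Proofs

### 3.1. Proof of Lemma 2.1

For $0<\tau<1$,

$$M(\rho)=M(\mu)+\frac{M(\mu+\tau(\rho-\mu))-M(\mu)}\tau\le\Phi(\mu)+\frac{\Phi(\mu+\tau(\rho-\mu))-\Phi(\mu)}\tau .$$

Let $\tau\downarrow0$. ∎

### 3.2. Proof of Theorem 2.2

Let $m_t$ be the value of the minimum in (2). By its definition, the affine function $\rho\mapsto L_{\hat\rho_t}(\rho)+m_t-\mathbb E_\rho h_t$ is at most $\Phi$, with equality at $\hat\rho_{t+1}$. Lemma 2.1 therefore gives, for all $\rho$,

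$$L_{\hat\rho_t}(\rho)+m_t-\mathbb E_\rho h_t\le L_{\hat\rho_{t+1}}(\rho)\qquad(t<T). \tag{6}$$

Chaining these inequalities, with the upper bound $\Phi(\rho)$ at $t=T$, gives $L_\pi(\rho)+\sum_t(m_t-\mathbb E_\rho h_t)\le\Phi(\rho)$. That is,

$$\sum_{t=1}^Tm_t\le\mathbb E_\rho\sum_{t=1}^Th_t+\mathcal B(\rho,\pi). \tag{7}$$

The assumption, applied with $\mu=\hat\rho_t$ conditionally on $\hat g_1,\dots,\hat g_{t-1}$, yields $\lambda\,\mathbb E\,\ell(\hat g_t,z_t)\le\mathbb E\,m_t$. Take expectations in (7) and divide by $\lambda$. ∎

### 3.3. Proof of Lemma 2.3

(a) Let $g,g'\sim\mu$ be independent, and put $u=\lambda(\ell(g,z)-\ell(g',z))/\alpha$. The law of $u$ is symmetric. By (1) and Jensen's inequality, the right side of the assumption minus its left side is

$$-\alpha\,\mathbb E_{g'}\log\mathbb E_ge^{-u-u^2/2}\ge-\alpha\log\mathbb E_{g,g'}\big[e^{-u^2/2}\cosh u\big].$$

This is nonnegative because $\cosh u\le e^{u^2/2}$.

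(b) For a coupling $\Lambda$ of $\rho$ and $\mu$, we have $I(\Lambda)=\mathbb E_{g\sim\rho}\mathcal K(\Lambda(\cdot\mid g),\mu)$. Applying (1) to $f=C(g,\cdot)$ for each $g$ gives

$$\mathcal W_\alpha(\rho,\mu)\ge-\alpha\,\mathbb E_{g\sim\rho}\log\big[A(\mu)\Pi_\alpha(\mu)(g)\big]\ge\alpha\mathcal K(\rho,\Pi_\alpha(\mu))-\alpha\log A(\mu).$$

The last step uses $\log\rho(g)\le0$. ∎

### 3.4. Proof of Proposition 2.4

Let $\mathcal G=\{0,1\}$, with point masses $e_0$ and $e_1$. Take $\lambda=\alpha=1$ and

$$\pi=e_0,\qquad\ell(g,z)=1-g,\qquad C(g,g')=5(g-g')+0.01\,|g-g'|.$$

The last term makes the matrix $(e^{-C(g,g')})$ invertible, as [9, Lemma 2.3] requires.

*The algorithm never moves.* We have $\mathcal W_1(\rho,e_0)=5.01\,\rho(1)$, while $h_t(0)-h_t(1)\le3/2$ for either draw. By induction, $\hat\rho_t=e_0$ for all $t$. Since $A(e_0)=1+e^{-5.01}<1.01$, decision $0$ is drawn with probability greater than $0.99$. Hence the left side of (4) exceeds $0.99\,T$. Moreover, $\bar\ell_t(1)\le\frac12+\log A(e_0)\le0.51$.

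*The residual is small.* For any $\pi^\star$,

$$\mathcal W_1(\rho,\pi^\star)=5\big(\rho(1)-\pi^\star(1)\big)+\Psi(\rho),$$

where $\Psi$ is the entropic transport cost to $\pi^\star$ for the cost $0.01\,|g-g'|$. The affine part does not affect $\mathcal B$.

A coupling of $\rho$ and $\pi^\star$ becomes a coupling of $\rho'$ and $\pi^\star$ after a random flip of its first coordinate. The flip can be chosen to depend on that coordinate only and to occur with probability $|\rho(1)-\rho'(1)|$. By the data processing inequality it does not increase the mutual information, and it adds at most $0.01\,|\rho(1)-\rho'(1)|$ to the cost. So $\Psi$ is $0.01$-Lipschitz in $\rho(1)$, and (3) gives $|\mathcal B|\le0.02$. As $\epsilon_t(\hat\rho_{t+1})=C(0,0)=0$, we obtain $\Delta_T\le0.04\,T$.

Choosing $\rho=e_1$, the right side of (4) is at most $0.55\,T+5.01$. This is less than $0.99\,T$ for $T\ge12$. ∎

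### 3.5. Proof of Corollary 2.5

(i) Let $m_t$ be the value of the Bregman minimization that defines $\hat\nu_{t+1}$. Conditionally on the past draws, apply Lemma 2.3(a) at $\Pi_\alpha(\hat\rho_t)$ and then Lemma 2.3(b) at $\hat\rho_t$. This gives

$$\lambda\,\mathbb E\,\ell(\hat g_t,z_t)\le\mathbb E\min_{\rho'}\big\{\mathbb E_{\rho'}h_t+\mathcal W_\alpha(\rho',\hat\rho_t)\big\}\le\mathbb E\big[m_t+\mathcal W_\alpha(\hat\nu_{t+1},\hat\rho_t)-\mathcal B(\hat\nu_{t+1},\hat\nu_t)\big],$$

where the second step takes $\rho'=\hat\nu_{t+1}$. The right sides sum to $\mathbb E\sum_tm_t+\lambda\,\mathbb E\,\Delta_T'$.

The derivation of (7) holds for arbitrary real functions $h_t$, so it applies to $(\hat\nu_t)$. The claim follows since $\mathcal B(\rho,\pi)=\mathcal W_\alpha(\rho,\pi)-\epsilon_1(\rho)$.

(ii) By Lemma 2.3(a), Theorem 2.2 applies with $\mathcal B=\alpha\mathcal K$ and prior $\Pi_\alpha(\pi)$. Bound its penalty by Lemma 2.3(b). ∎
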